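# Exact Error Exponents via Elimination in Feedback Coding over an Unknown Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnashev's exponent is the best error exponent of variable-length coding with feedback over a known discrete memoryless channel. This paper determines what replaces it when the channel is only known to belong to a given family. For any prescribed error exponents, the least expected transmission time under each channel is given by a single-letter convex program, and one code attains these values for all channels at once. The result covers every finite family of positive-capacity channels, as well as infinite families under a uniformity condition. The code prunes an active set of messages in stages and reallocates the inputs of each eliminated message. For a binary symmetric channel of unknown polarity, the reliability function is $\min\{B(1-R/C),\,B/2-R\}$. For every finite family of binary-input channels of positive capacity, ignorance of the channel costs nothing at rates near capacity.

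## I. INTRODUCTION

In variable-length coding with feedback, a transmitter chooses channel inputs in response to past outputs, and a receiver stops once it is sure of the message. This is an active hypothesis test with one hypothesis per message [1]. The channel law is often unknown, for example because a gain or a phase has not been measured. The receiver must then also rule out a different message sent through a different channel.

For a known channel, the problem was solved by Burnashev [2]. At rate $R$, the best error exponent is $B(1-R/C)$, where $C$ is the capacity and $B$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [3] attained it with a data phase followed by a confirmation phase. Berlin et al. [4] simplified the converse.

Tchamkerten and Telatar [5] asked whether this exponent survives when the channel is unknown. They showed that it does for certain families of binary symmetric channels (BSCs) and Z-channels, and that at zero rate it can fail for a family of two channels. Mahajan and Tatikonda [6] introduced the error exponent region of a finite family. Their training-based inner bound retains a constant fraction of Burnashev's exponent. Yavas and Tan [7] treated unknown channels at non-vanishing error probability. To our knowledge, matching bounds on the exponents have not been found for a general family, or even at positive rates for the pair $\{\mathrm{BSC}(p),\mathrm{BSC}(1-p)\}$.

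Our approach comes from the work of Lin, Nguyen, Xu and Ruchkin [8] on active testing, which builds on Tirinzoni and Degenne [9]. They keep an active set of hypotheses relative to a current champion, change the allocation when that set shrinks, and analyze one elimination chain at a time. Part of their gain comes from taking union bounds over a smaller set. With a fixed number of hypotheses, this affects only lower-order terms. A message set is exponentially large, so here the same mechanism changes the exponent itself.

Other ingredients also have precedents. Continuing to send data until a tentative error occurs, and signalling rejection afterwards, is due to Kudryashov [10]. Nakiboğlu et al. [11] used that device for unequal error protection over a known channel. Allocating inputs against all alternatives at once goes back to Chernoff [12]. Our converse splits time at a posterior threshold, as in [2], [4].

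We obtain the following results.

- **Exact exponents for a general family.** A single-letter convex program gives the optimal expected stopping time under every channel (Theorem 1). It yields the error exponent region and the worst-case reliability function.
- **A matching strong converse.** Every code must protect against a message discarded at the start and a message that remains plausible until the end. These two requirements, together with a rate constraint, are also sufficient.
- **Explicit consequences.** We solve the unknown-polarity BSC at all rates, show that finite binary-input families lose nothing near capacity, and find all error targets for which an interval of BSCs loses nothing.

## II. PRELIMINARIES

### A. Unknown-Channel Model

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and logarithms are natural. A channel $W$ has rows $W_x=W(\cdot\mid x)$, mutual information $I(P,W)$ and capacity $C(W)$. Put
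$$B(W)=\max_{x,z}D(W_x\|W_z),$$
which may be infinite. We write $\|W-V\|$ for the largest entrywise difference.

The channel is memoryless and fixed throughout the transmission. It belongs to a known family $\mathcal W$, which may be infinite.

**Assumption 1 (Uniformity).** There are $\kappa,c_0>0$ such that every $W\in\mathcal W$ has $C(W)\ge c_0$ and all its nonzero entries are at least $\kappa$.

Every finite family of positive-capacity channels satisfies this assumption. The *opponents* of $W$ are
$$\mathcal O(W)=\{V\in\mathcal W:\ D(W_x\|V_z)<\infty\ \text{for all }x,z\}.$$
If no channel has a zero entry, then $\mathcal O(W)=\mathcal W$. This includes $W$ itself, which stands for a wrong message over the right channel.

### B. Codes and Objective

The message $\theta$ is uniform on $M$ values, and $n=\log M$. A code consists of:

- encoding maps $X_t=f_t(\theta,Y^{t-1})$ for $t\ge1$;
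- a stopping time $\tau$ of the outputs, almost surely finite under every $W\in\mathcal W$;
- a decision $\hat\theta$ computed from $Y^\tau$.

None of these may depend on the true channel. Write $P_e(W)=\mathbb P_W(\hat\theta\ne\theta)$. Limits are taken as $M\to\infty$.

**Definition 1 ($L$-reliable codes).** Let $L:\mathcal W\to(0,\infty)$ satisfy $\bar L=\sup L<\infty$. A sequence of codes is *$L$-reliable* if
$$\liminf\frac1n\log\frac1{P_e(V)}\ge L(V)\qquad\text{for every }V\in\mathcal W.$$

**Objective.** Among $L$-reliable sequences, minimize $\mathbb E_W[\tau]/n$ for every $W\in\mathcal W$.

### C. Oracle Benchmark

A *plan* is a pair $\omega=(\mu,\nu)$ of nonnegative arrays on $\mathcal X^2$ and $\mathcal X^3$. Its length $|\omega|=|\mu|+|\nu|$ is the sum of all entries. The entries count channel uses in units of $n$.

- In $\mu(x,u)$ data positions, an active message sends $x$ and an eliminated message sends $u$.
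- In $\nu(x,u,v)$ confirmation positions, the final survivor sends $x$. A message eliminated at the start sends $u$, and one eliminated at the end sends $v$.

Let $\mu(u)=\sum_x\mu(x,u)$ and $P_u=\mu(\cdot,u)/\mu(u)$. The information carried by the data positions is
$$J_W(\mu)=\sum_{u:\mu(u)>0}\mu(u)I(P_u,W)=\inf_{Q}\sum_{x,u}\mu(x,u)D(W_x\|Q_u),\tag{1}$$
where $Q$ ranges over all channels with positive entries. The evidence against a late and an early error under an opponent $V$ is, respectively,
$$\Lambda_{W,V}(\omega)=\sum_{x,u}\mu(x,u)D(W_x\|V_x)+\sum_{x,u,v}\nu(x,u,v)D(W_x\|V_v),$$
$$\Gamma_{W,V}(\omega)=\sum_{x,u}\mu(x,u)D(W_x\|V_u)+\sum_{x,u,v}\nu(x,u,v)D(W_x\|V_u).$$

**Definition 2 (Oracle time).** A plan is *feasible for $W$* if $J_W(\mu)\ge1$ and
$$\Lambda_{W,V}(\omega)\ge L(V),\qquad \Gamma_{W,V}(\omega)\ge L(V)+1\qquad\text{for all }V\in\mathcal O(W).\tag{2}$$
The *oracle time* $T_L^*(W)$ is the least length of a feasible plan.

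By (1), feasibility is a system of linear inequalities with nonnegative coefficients. The program is therefore convex, and increasing entries preserves feasibility. The extra $1$ in (2) is $(\log M)/n$: a message eliminated at the start can be mistaken for any of about $M$ survivors.

**Lemma 1 (Basic bounds).** The minimum is attained, and
$$\frac1{C(W)}+\frac{L(W)}{B(W)}\le T_L^*(W)\le\frac{1+\bar L}{C(W)}\le\bar T:=\frac{1+\bar L}{c_0}.\tag{3}$$

The left side is Burnashev's time for a known channel.

## III. FEEDBACK CODING WITH ELIMINATION

### A. Two-Phase Baseline

A Yamamoto–Itoh code sends the whole message, lets the receiver decode tentatively, and then confirms or denies the result. Its standard analysis credits only the confirmation phase with protection against errors. In our notation, the $\nu$-terms alone must reach $L(V)$.

This loses nothing for a known channel. For an unknown channel, the data phase could also supply evidence against opponents. The code below collects that evidence by exposing tentative errors while data are still being sent.

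### B. Stagewise Elimination Code

Fix a number of stages $K\ge2$. Put $c_1=3\bar T+|\mathcal X|^2+|\mathcal X|^3$ and $T_1=\bar T+c_1$. Choose $\eta>0$ so small that
$$2\eta<\kappa,\qquad 2\eta|\mathcal Y|T_1\log\frac1\kappa\le\frac1K,\qquad T_1|I(P,W)-I(P,H)|\le\frac1K.\tag{4}$$
The last condition is required for all $P$ and all channels with $\|W-H\|\le\eta$. Uniform continuity of $I$ makes this possible.

**Champion.** Take a finite $\eta/8$-net $\mathcal N\subseteq\mathcal W$. To each $W^\circ\in\mathcal N$ attach a *candidate* channel. It is a member of $\mathcal W$ within $\eta/2$ of $W^\circ$ whose oracle time is within $1/K$ of the infimum over all such members.

Training sends each input $\lceil\sqrt n\rceil$ times and finds the net point nearest to the empirical channel. The candidate attached to that point is the *champion* $H$. Through feedback, both ends know $H$.

**Working plan.** Multiply an optimal plan for $H$ by $1+3/K$, and round each entry up to a positive multiple of $1/K$. The resulting plan $\omega=(\mu,\nu)$ is feasible for $H$ and satisfies
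$$J_H(\mu)\ge1+3/K,\qquad |\omega|\le T_L^*(H)+c_1/K\le T_1.\tag{5}$$

Put $\ell=K\lceil n/K^2\rceil$. Then $\ell\mu$ and $\ell\nu$ have positive integer entries, and $n\le K\ell\le n+K^2$. Represent the messages by distinct strings $m=(m_1,\dots,m_K)$ whose digits take $\lceil e^\ell\rceil$ values.

A *stage* consists of one segment of length $\ell\mu(u)$ for each $u\in\mathcal X$. The *alarm word* equals $u$ throughout segment $u$.

**Lemma 2 (Stage code).** For each candidate $H$ and all large $n$, there are $\lceil e^\ell\rceil$ codewords $c(\cdot)$, each of composition $P_u$ on segment $u$, and a decoder for them. Its maximal error probability tends to zero uniformly over $\|W-H\|\le\eta$.

**Definition 3 (Fit test).** A set of positions *fits* the input $x$ if the empirical distribution $\hat q$ of its outputs satisfies $|\hat q(y)-H(y\mid x)|\le2\eta$ for all $y$, and $\hat q(y)=0$ whenever $H(y\mid x)=0$.

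**Algorithm 1: One round of the elimination code for message $m$**

1. Train and select the champion $H$. Let the active set $S_0$ contain all digit strings.
2. For each stage $k=1,\dots,K$:
   - Send $c(m_k)$ if $m\in S_{k-1}$. Otherwise send the alarm word.
   - Decode a digit $\hat m_k$, and set $S_k=\{m'\in S_{k-1}:m'_k=\hat m_k\}$.
   - For each $(x,u)$, test whether the positions of segment $u$ where $c(\hat m_k)$ equals $x$ fit $x$.
3. For $j=1,\dots,K$, send a confirmation block with $\ell\nu(x,u,v)$ positions of each class $(x,u,v)$:
   - In this class, send $x$ if $m\in S_K$, send $v$ if $m\in S_j\setminus S_K$, and send $u$ if $m\notin S_j$.
   - Test whether the class fits $x$.
4. If every test passes, *accept*: stop and output the single element of $S_K$, or an arbitrary message if that string is unused. Otherwise discard the data and start a new round.

Step 3 reallocates the confirmation inputs according to the stage at which the message was eliminated.

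## IV. ANALYSIS OF STOPPING TIME

This section states the bounds and explains why they meet. Full proofs are in the appendix.

### A. Error along a fixed elimination chain

Each round produces a chain $S_0\supset S_1\supset\dots\supset S_K$ with $|S_k|=\lceil e^\ell\rceil^{K-k}$. A wrong acceptance requires the transmitted message to leave this chain. We therefore use the disjoint *chain events*
$$\mathcal E_k=\{m\in S_{k-1}\setminus S_k\text{ and the round accepts}\},\qquad k=1,\dots,K.$$

**Proposition 1 (Fixed-chain bound).** Condition on the message and on the champion $H$, and let $V\in\mathcal W$ be the true channel. If $V\notin\mathcal O(H)$, then $\mathbb P_V(\mathcal E_k)=0$. Otherwise,
$$\mathbb P_V(\mathcal E_k)\le|S_k|\exp\Big\{-\ell\big[(k-1)\Lambda_{H,V}(\omega)+(K-k)\Gamma_{H,V}(\omega)\big]+\ell\Big\}.\tag{6}$$

The prefactor is the size of the active set just after the true message is eliminated. Each later stage adds about $\ell$ to its logarithm, which the extra $1$ in (2) pays for. Up to rounding, the exponent is affine in $k$, so the two constraints in (2) control all chains.

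### B. From an arbitrary code to a plan

**Proposition 2 (Strong converse).** For every $L$-reliable sequence, every $W\in\mathcal W$ and every $T<T_L^*(W)$,
$$\mathbb P_W(\tau\le Tn)\to0.$$

The proof splits the transmission at the first time some message has posterior probability at least $n^{-3}$. That message acts as the late competitor. An independent uniform message acts as the early competitor. If the code stops by time $Tn$, the joint input counts of these two messages and the true one form a nearly feasible plan of length at most $T$.

### C. Aggregation and main result

**Proposition 3 (From chains to the full code).** Let $c_2=2+\max\{c_1,\bar L\}$. For each $K$ there is $n_K$ such that, for all $n\ge n_K$, all $W\in\mathcal W$ and all messages $m$, Algorithm 1 satisfies
$$\mathbb E_W[\tau\mid m]\le n\Big(T_L^*(W)+\frac{c_2}K\Big),\qquad \mathbb P_W(\hat\theta\ne m\mid m)\le e^{-n(L(W)-c_2/K)}.$$

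Letting $K$ grow slowly with $n$ gives the main result.

**Theorem 1 (Optimal stopping time).** Under Assumption 1:

(a) Every $L$-reliable sequence satisfies $\liminf\mathbb E_W[\tau]/n\ge T_L^*(W)$ for all $W\in\mathcal W$.

(b) There is one sequence of codes, together with numbers $\epsilon_n\to0$, such that for all $W\in\mathcal W$,
$$\mathbb E_W[\tau]\le n\big(T_L^*(W)+\epsilon_n\big),\qquad P_e(W)\le e^{-n(L(W)-\epsilon_n)}.$$

**Corollary 1 (Error exponent region).** Let $\mathcal W$ be finite, and let $R,E:\mathcal W\to(0,\infty)$. There are codes with
$$\frac{\log M}{\mathbb E_W[\tau]}\to R(W),\qquad\liminf\frac{-\log P_e(W)}{\mathbb E_W[\tau]}\ge E(W)\qquad\text{for all }W$$
if and only if $R(W)\,T^*_{E/R}(W)\le1$ for all $W$.

For a scalar rate $R$, define the *worst-case reliability* $E^*(R)$ as the supremum of all $E$ for which some codes satisfy
$$\sup_W\mathbb E_W[\tau]\le n/R+o(n),\qquad \sup_WP_e(W)\le e^{-nE/R+o(n)}.$$

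**Corollary 2 (Reliability function).** For $0<R<\inf_WC(W)$, with $\inf\emptyset=\infty$,
$$E^*(R)=\inf_{W\in\mathcal W}\ \max_{\substack{|\omega|\le1\\ J_W(\mu)\ge R}}\ \inf_{V\in\mathcal O(W)}\min\big\{\Lambda_{W,V}(\omega),\ \Gamma_{W,V}(\omega)-R\big\}.$$

## V. VALIDATION ON EXAMPLES

By Theorem 1, ignorance of the channel costs nothing exactly when the left inequality in (3) is an equality for every $W$. The following examples show when this happens. They are solved analytically in Appendix F.

### Example I: Unknown Polarity

Let $\mathcal W=\{\mathrm{BSC}(p),\mathrm{BSC}(1-p)\}$ with $0<p<1/2$. The two channels have the same $C$ and $B$.

**Proposition 4.** For $0<R<C$,
$$E^*(R)=\min\{B(1-R/C),\ B/2-R\}.$$

Burnashev's exponent is thus attained on both channels exactly when $R\ge BC/(2(B-C))$. Letting $R\to0$ shows that any bound of the form $aB(1-R/C)$, valid for both channels at all rates, has $a\le1/2$. Near capacity, the true exponent is at least twice any such bound.

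*Table I. Exponents in nats for $p=0.1$, computed from the formulas.*

| $R/C$ | Best constant-fraction bound | $E^*(R)$ | Known channel |
|---|---|---|---|
| 0.2 | 0.703 | 0.805 | 1.406 |
| 0.4 | 0.527 | 0.732 | 1.055 |
| 0.6 | 0.352 | 0.658 | 0.703 |
| 0.8 | 0.176 | 0.352 | 0.352 |

### Example II: Finite Families near Capacity

**Proposition 5.** Let $\mathcal W$ be finite. Suppose each $W\in\mathcal W$ has a capacity-achieving input law $P_W$ such that every other member differs from $W$ in some row $x$ with $P_W(x)>0$. Then there is $L_0>0$ such that, whenever $\bar L\le L_0$,
$$T_L^*(W)=\frac1{C(W)}+\frac{L(W)}{B(W)}\qquad\text{for all }W.$$
If all $B(W)$ are finite, there is consequently $\gamma_0<1$ with the following property. For any rates $\gamma_0C(W)\le R(W)<C(W)$, one code sequence attains Burnashev's exponent on every channel.

The hypothesis always holds for binary inputs, because positive capacity forces both inputs to be used. For such families, the zero-rate obstruction of [5] disappears at high rates.

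### Example III: An Interval of Channels

Let $\mathcal W=\{\mathrm{BSC}(p):p_0\le p\le p_1\}$ with $0<p_0<p_1<1/2$.

**Proposition 6.** The left inequality in (3) is an equality for all $p$ if and only if $L(p)=c\log\frac{1-p}p$ for a constant $c>0$. In particular, for no $\gamma\in(0,1)$ can one code sequence have rate exactly $\gamma C(p)$ and attain Burnashev's exponent for all $p$.

The "if" direction recovers the positive result of [5] on this interval. The "only if" direction shows that no other targets work, and that Proposition 5 needs finiteness.

## VI. CONCLUSION

We determined the optimal error exponents of variable-length feedback coding over an unknown channel. Stagewise elimination lets the data phase supply evidence against other channels, and the optimal trade-off depends only on errors at the two ends of the elimination chain.

The results are first-order in $\log M$, and we have not optimized the remainder or the decoding complexity. Assumption 1 excludes infinite families whose capacities or nonzero entries approach zero. We use one message set for all channels, as in [5], whereas [6] also allows the payload to depend on the declared channel. Continuous alphabets and channels with memory remain open.

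## APPENDIX

### A. Basic Ingredients

For every input law $P$ and output law $q$,
$$\sum_xP(x)D(W_x\|q)=I(P,W)+D(PW\|q),\tag{7}$$
where $PW$ is the output law induced by $P$. This gives the second equality in (1).

**Proof of Lemma 1.** Write $C=C(W)$. Let $P$ achieve capacity, and fix an input $z$. Set
$$\mu(x,z)=P(x)/C,\qquad\nu(x,z,z)=\bar LP(x)/C,$$
with all other entries zero. By (7), this plan is feasible, and its length is $(1+\bar L)/C$. The feasible set is closed, so the minimum is attained.

For any feasible plan, $1\le J_W(\mu)\le C|\mu|$. If $B(W)<\infty$, then $W\in\mathcal O(W)$, so $L(W)\le\Lambda_{W,W}\le B(W)|\nu|$. These two facts give the lower bound. ∎

We use one external coding theorem.

**Universal coding theorem** ([13], Theorem 10.2). Let $R,\delta>0$. For every large $s$ and every type $P$ of length $s$, there is a code with at least $e^{s(R-\delta)}$ codewords of type $P$ and a channel-independent decoder. On every channel $W$, its maximal error probability is at most $e^{-s(E_r(R,P,W)-\delta)}$, where
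$$E_r(R,P,W)=\min_F\Big\{\sum_xP(x)D(F_x\|W_x)+(I(P,F)-R)_+\Big\}.$$

For any $\epsilon>0$, Pinsker's inequality and uniform continuity of mutual information show that $E_r$ is bounded away from zero on $\{W:I(P,W)\ge R+\epsilon\}$.

**Proof of Lemma 2.** On segment $u$, apply the theorem with type $P_u$ and rate
$$R_u=I(P_u,H)-\frac{2}{KT_1}.$$
If $R_u\le0$, use a single word of type $P_u$. By (4), $I(P_u,W)\ge R_u+1/(KT_1)$ whenever $\|W-H\|\le\eta$. For small $\delta$, all segment errors therefore vanish uniformly.

By (5), $\sum_u\mu(u)(R_u)_+\ge1+1/K$. Taking also $\delta<1/(2KT_1)$, the product of the segment codes has at least $\lceil e^\ell\rceil$ words for large $n$. Keep that many, and map any discarded decoder output to an arbitrary retained word. ∎

**Lemma 3 (Probability of a fit).** Let $V\in\mathcal O(H)$ and $\rho=2\eta|\mathcal Y|\log(1/\kappa)$. If the input $z$ is sent through $V$ in $s$ fixed positions, they fit $x$ with probability at most $e^{-s(D(H_x\|V_z)-\rho)}$.

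*Proof.* For $y$ in the support of $H_x$, both $H(y\mid x)$ and $V(y\mid z)$ lie in $[\kappa,1]$. Hence every fitting sequence satisfies
$$\sum_{t=1}^s\log\frac{H(y_t\mid x)}{V(y_t\mid z)}\ge s\big(D(H_x\|V_z)-\rho\big).$$
Its probability under $V_z$ is thus at most $e^{-s(D(H_x\|V_z)-\rho)}$ times its probability under $H_x$. Sum over the fitting sequences. ∎

### B. Proof of Proposition 1

Suppose first that $V\notin\mathcal O(H)$. Then there are $x,z,y$ with $H(y\mid x)\ge\kappa$ and $V(y\mid z)=0$. The confirmation class $(x,z,z)$ is nonempty, and every eliminated message sends $z$ there. The output $y$ cannot occur in that class. Since $2\eta<\kappa$, the class cannot fit $x$.

Now let $V\in\mathcal O(H)$. On $\mathcal E_k$, the inputs after training form one deterministic sequence:

- stage $j$ carries $c(m_j)$ for $j\le k$, and the alarm word for $j>k$;
- confirmation block $j$ carries the $v$-symbols for $j<k$, and the $u$-symbols for $j\ge k$.

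We may therefore compute the probability of $\mathcal E_k$ under the product output law of this fixed sequence.

Ignore stage $k$ and confirmation block $k$. The decoded digits before stage $k$ equal those of $m$. There are $|S_k|$ choices for the decoded digits after stage $k$. For each choice, the remaining tests concern fixed, disjoint sets of positions, so they are independent.

By Lemma 3, stage $j$ and block $j$ together pass with probability at most
$$e^{-\ell(\Lambda_{H,V}-\rho|\omega|)}\quad\text{if }j<k,\qquad e^{-\ell(\Gamma_{H,V}-\rho|\omega|)}\quad\text{if }j>k.$$
By (4) and (5), $\rho|\omega|\le1/K$. Multiplying over $j\ne k$ and summing over the $|S_k|$ choices gives (6). ∎

### C. Proof of Proposition 3

Fix $K$, the true channel $W$ and the message $m$.

*Wrong acceptance.* Insert (2) and $|S_k|\le2^Ke^{\ell(K-k)}$ into Proposition 1, with $V=W$. Whatever the champion,
$$\sum_{k=1}^K\mathbb P_W(\mathcal E_k)\le K2^Ke^{-(K-1)\ell L(W)+\ell}\le K2^Ke^{-nL(W)+\ell(\bar L+1)}.\tag{8}$$

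*Correct acceptance.* By Hoeffding's inequality, the empirical training channel is within $\eta/8$ of $W$ with probability tending to one. The selected net point is then within $3\eta/8$ of $W$. By the choice of candidates,
$$\|H-W\|\le\eta,\qquad T_L^*(H)\le T_L^*(W)+1/K.\tag{9}$$
Since $\eta<\kappa$, the channels $H$ and $W$ then have the same zero entries.

Given (9), consider the fixed inputs sent when $m$ is never eliminated. By Lemma 2, all digits are decoded correctly with probability tending to one. Each tested set has at least $\ell/K$ positions. With probability tending to one, its empirical output law is within $\eta$ of the corresponding row of $W$, and so it fits.

There are finitely many candidates, so these limits are uniform in $W$ and $m$. Hence there is $\beta_n\to0$ such that, with probability at least $1-\beta_n$, (9) holds and the round accepts $m$.

*Repetition.* Given $m$, the rounds are independent and identically distributed. The expected number of rounds is at most $1/(1-\beta_n)$. The total error probability is therefore at most (8) divided by $1-\beta_n$. Likewise, by (5) and (9),
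$$\mathbb E_W[\tau\mid m]\le\frac{|\mathcal X|\lceil\sqrt n\rceil+K\ell\big(T_L^*(W)+(c_1+1)/K+\beta_nT_1\big)}{1-\beta_n}.$$
Since $K\ell\le n+K^2$ and $T_L^*\le\bar T$, both claimed bounds hold for all large $n$, uniformly in $W$ and $m$. ∎

### D. Proof of Proposition 2

Fix $W$ and $0<T<T_L^*(W)$, and put $N=\lfloor Tn\rfloor$. All probabilities are under $W$. Let the encoder continue until time $N$ even if $\tau<N$. Call an event *negligible* if its probability tends to zero.

**Step 1: Finitely many constraints.** By (1), feasibility consists of one linear inequality for each positive channel $Q$ and two for each opponent $V$. All coefficients are finite.

Every plan in the compact set $\{|\omega|\le T\}$ violates some inequality. The sets on which a given inequality fails by more than $1/i$, for $i\ge1$, form an open cover. Hence there are $\epsilon>0$ and a finite list of inequalities such that every plan of length at most $T$ violates a listed inequality by more than $\epsilon$. From now on, $Q$ and $V$ range over the channels in this list.

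**Step 2: Two competing messages.** Write $x_t(m)=f_t(m,Y^{t-1})$. Let $p(Y^t)$ be the probability of the observed outputs, averaged over messages. The posterior is
$$\pi_t(m)=\frac{\prod_{s\le t}W(Y_s\mid x_s(m))}{M\,p(Y^t)}.\tag{10}$$

Let $\sigma$ be the first $t\le N$ with $\max_m\pi_t(m)\ge n^{-3}$, and set $\sigma=N$ if there is none. Let $\theta_1$ maximize $\pi_\sigma$, with ties broken by a fixed rule. Let $\theta_0$ be a uniform message independent of everything else. Define
$$\mathcal A=\{\pi_\sigma(\theta_1)\ge n^{-3}\},\qquad\mathcal G=\mathcal A\cap\{\tau\le N,\ \hat\theta\ne\theta_0,\ \hat\theta\ne\theta_1\}.$$

We claim that
$$\mathbb P(\tau\le N)\le\mathbb P(\mathcal G)+o(1).\tag{11}$$
This follows from four bounds.

- $\mathbb P(\hat\theta\ne\theta)\to0$, because $L(W)>0$.
- $\mathbb P(\theta=\theta_0)=1/M$.
- On $\mathcal A^c$ we have $\max_m\pi_N(m)<n^{-3}$. Thus $\mathbb P(\mathcal A^c,\tau\le N,\hat\theta=\theta)\le n^{-3}$.
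- For large $n$, we have $\sigma\ge1$ and $\max_m\pi_{\sigma-1}(m)<n^{-3}$. Outside an event of probability at most $N|\mathcal Y|n^{-2}$, every $t\le N$ has $p(Y^t)/p(Y^{t-1})\ge n^{-2}$. In that case (10) gives $\pi_\sigma(\theta_1)\le1/n$. Therefore $\mathbb P(\theta=\theta_1)=\mathbb E[\pi_\sigma(\theta_1)]\to0$.

Put $X_t=x_t(\theta)$, $U_t=x_t(\theta_0)$ and $Z_t=x_t(\theta_1)$. Split time into $\mathcal T_1=\{1,\dots,\sigma\}$ and $\mathcal T_2=\{\sigma+1,\dots,N\}$. Define a random plan by
$$\mu(x,u)=\frac1n\#\{t\in\mathcal T_1:(Z_t,U_t)=(x,u)\},$$
$$\nu(x,u,v)=\frac1n\#\{t\in\mathcal T_2:(X_t,U_t,Z_t)=(x,u,v)\}.$$
Its length is $N/n\le T$.

**Step 3: Concentration.** For a listed channel $F$, input sequences $a,b$ and $j\in\{1,2\}$, put
$$\Xi_F^j(a,b)=\sum_{t\in\mathcal T_j}\log\frac{W(Y_t\mid a_t)}{F(Y_t\mid b_t)},\qquad\bar\Xi_F^j(a,b)=\sum_{t\in\mathcal T_j}D(W_{a_t}\|F_{b_t}).$$
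We claim that on $\mathcal A$, outside a negligible event, each of
$$\Xi_F^1(Z,Z),\quad\Xi_F^1(Z,U),\quad\Xi_F^2(X,Z),\quad\Xi_F^2(X,U)\tag{12}$$
is within $n^{2/3}$ of its barred version.

Use the filtration generated by $(\theta,\theta_0,Y^t)$. The inputs $X_t,U_t$ and the event $\{t>\sigma\}$ are predictable, and so is $Z_t$ on that event. Also, $F(y\mid z)>0$ for every input $z$ and every output $y$ that $W$ can produce.

For the last two sums in (12), the difference $\Xi-\bar\Xi$ is therefore a sum of $N$ bounded martingale differences. By Azuma's inequality, its absolute value exceeds $n^{2/3}$ with probability at most $2e^{-c'n^{1/3}}$, for a constant $c'>0$. The same bound holds for $\Xi_F^1(X,X)$ and $\Xi_F^1(X,U)$.

Let $\mathcal B$ be the event that one of the first two sums in (12) deviates by more than $n^{2/3}$. Both $\mathcal A$ and $\mathcal B$ are determined by $(\theta_0,Y^\sigma)$. Given these variables, $\theta=\theta_1$ has probability $\pi_\sigma(\theta_1)$, and in that case $X=Z$. Thus
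$$n^{-3}\,\mathbb P(\mathcal A\cap\mathcal B)\le\mathbb P(\mathcal B,\ \theta=\theta_1)\le4e^{-c'n^{1/3}}.$$
This proves the claim.

**Step 4: Change of measure.** Conditioning on $Y^N$ gives $\mathbb E[\pi_\sigma(\theta)/\pi_N(\theta)]\le1$. By Markov's inequality, this ratio is at most $n$ outside a negligible event. By (10),
$$\frac{p(Y^N)}{p(Y^\sigma)}=\frac{\pi_\sigma(\theta)}{\pi_N(\theta)}\prod_{t\in\mathcal T_2}W(Y_t\mid X_t).$$
Apply (10) also to $\theta_1$ at time $\sigma$. On $\mathcal A$, outside a negligible event, we obtain
$$p(Y^\sigma)\le n^3e^{-n}\prod_{t\in\mathcal T_1}W(Y_t\mid Z_t),\tag{13}$$
$$p(Y^N)\le n^4e^{-n}\prod_{t\in\mathcal T_1}W(Y_t\mid Z_t)\prod_{t\in\mathcal T_2}W(Y_t\mid X_t).\tag{14}$$

*Rate constraint.* The possible values of $Y^\sigma$ form a prefix-free set, and $\theta_0$ is independent of the outputs. Hence
$$\mathbb E\Big[\frac{\prod_{t\in\mathcal T_1}Q(Y_t\mid U_t)}{p(Y^\sigma)}\Big]\le1.$$
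By Markov's inequality and (13), on $\mathcal A$ and outside a negligible event,
$$\Xi_Q^1(Z,U)\ge n-4\log n.\tag{15}$$

*Error constraints.* Let $\lambda_V(m)=\prod_{t\le N}V(Y_t\mid x_t(m))$. Counting only errors made by time $N$, on outputs that are possible under $W$, gives
$$P_e(V)\ge\mathbb E\Big[\mathbf 1\{\tau\le N\}\frac{\sum_{m\ne\hat\theta}\lambda_V(m)}{M\,p(Y^N)}\Big].$$
We use this in two ways: by keeping only the term $m=\theta_1$, and by reading the normalized sum as an average over $\theta_0$. This yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\lambda_V(\theta_1)}{M\,p(Y^N)}\Big]\le P_e(V),\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\lambda_V(\theta_0)}{p(Y^N)}\Big]\le P_e(V).$$

Outside a negligible event, both variables inside these expectations are at most $nP_e(V)\le e^{-nL(V)+o(n)}$. Together with (14) and $M=e^n$, this gives on $\mathcal G$
$$\Xi_V^1(Z,Z)+\Xi_V^2(X,Z)\ge nL(V)-o(n),\tag{16}$$
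$$\Xi_V^1(Z,U)+\Xi_V^2(X,U)\ge n(L(V)+1)-o(n).\tag{17}$$
The $o(n)$ terms are deterministic.

**Step 5: Conclusion.** For the random plan of Step 2, the barred versions of the left sides of (15), (16) and (17) are
$$n\sum_{x,u}\mu(x,u)D(W_x\|Q_u),\qquad n\Lambda_{W,V}(\omega),\qquad n\Gamma_{W,V}(\omega).$$
By Step 3, on $\mathcal G$ and outside a negligible event, this plan satisfies every listed inequality to within $o(1)$. Step 1 rules that out for large $n$. Hence $\mathcal G$ is negligible, and (11) completes the proof. ∎

### E. Main Theorem and Corollaries

**Proof of Theorem 1.** For each $0<T<T_L^*(W)$, Proposition 2 gives $\mathbb E_W[\tau]\ge Tn(1-o(1))$. This proves (a). For (b), apply Proposition 3 with the largest $K\le n$ such that $n_K\le n$. This $K$ tends to infinity, so we may take $\epsilon_n=c_2/K$. ∎

**Proof of Corollary 1.** Codes with the stated limits are $(E/R)$-reliable, so Theorem 1(a) gives necessity.

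For sufficiency, take the codes of Theorem 1(b). Their mean lengths satisfy $t_W\le n/R(W)+o(n)$. Precede each code with $O(\sqrt n)$ training symbols, giving an estimate $\hat W\in\mathcal W$ that is correct with probability tending to one. Then idle for $\lceil(n/R(\hat W)-t_{\hat W})_+\rceil$ symbols before starting the code. The error probability is unchanged, and the mean length becomes $n/R(W)+o(n)$. ∎

**Proof of Corollary 2.** The bounds in Theorem 1(b) are uniform in $W$. Hence $E>0$ is attainable exactly when $R\,T^*_{E/R}(W)\le1$ for all $W$.

Multiply each plan by $R$. The condition becomes the existence, for each $W$, of a plan with $|\omega|\le1$ and $J_W\ge R$ such that $\min\{\Lambda_{W,V},\Gamma_{W,V}-R\}\ge E$ for all opponents. The maximum in the stated formula is attained by compactness and upper semicontinuity. By (3), it is at least $C(W)-R$, so its infimum over $W$ is positive. The formula follows. ∎

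### F. Proofs for the Examples

**Proof of Proposition 4.** Let $L$ be constant. Let $W$ be either channel and $\bar W$ the other. Then
$$D(W_x\|W_z)=B\,\mathbf 1\{x\ne z\},\qquad D(W_x\|\bar W_z)=B\,\mathbf 1\{x=z\}.$$
Every plan therefore has $\Gamma_{W,W}+\Gamma_{W,\bar W}=B|\omega|$. With (2) and (3), this gives
$$T_L^*(W)\ge T:=\max\Big\{\frac1C+\frac LB,\ \frac{2(L+1)}B\Big\}.$$

For the reverse inequality, let $\mu$ be uniform with mass $1/C$. Let $\nu$ have mass $T-1/C\ge L/B$, with $x=0$ and $u$ uniform. Put $v=1$ on mass $L/B$ and $v=0$ on the rest. Then
$$J_W=1,\qquad\Gamma_{W,W}=\Gamma_{W,\bar W}=BT/2\ge L+1,$$
$$\Lambda_{W,W}=L,\qquad\Lambda_{W,\bar W}=BT-L\ge L.$$
So $T_L^*(W)=T$. With $L=E/R$, the condition $RT\le1$ reads $E\le B(1-R/C)$ and $E\le B/2-R$. ∎

**Proof of Proposition 5.** Take $\mu(x,u)=P_W(x)/(C(W)|\mathcal X|)$, so that $J_W(\mu)=1$. If $B(W)<\infty$, put $\nu$-mass $L(W)/B(W)$ on one triple $(x,z,z)$ with $D(W_x\|W_z)=B(W)$. Otherwise take $\nu=0$.

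By (7), the constraints for $V=W$ hold whenever they are present. For an opponent $V\ne W$, the data terms alone give
$$\Lambda_{W,V}\ge\frac1{C(W)}\sum_xP_W(x)D(W_x\|V_x),\qquad\Gamma_{W,V}-1\ge\frac1{C(W)|\mathcal X|}\sum_uD(P_WW\|V_u).$$
The first bound is positive by hypothesis. The second is positive because the rows of $V$ are not all equal. Choose $L_0>0$ below all these finitely many numbers. The plan is then feasible for $\bar L\le L_0$, and its length matches the lower bound in (3).

Burnashev's exponents correspond to $L(W)=B(W)(1/R(W)-1/C(W))$. This is at most $L_0$ when $\gamma_0$ is close to one. In that case $T_L^*(W)=1/R(W)$, and Corollary 1 applies. ∎

**Proof of Proposition 6.** Index the channels by their crossover probabilities. Put $g(p)=\log\frac{1-p}p$ and $c(p)=L(p)/g(p)$. With $d$ the binary divergence,
$$B(p)=(1-2p)g(p),\qquad d(p\|1-q)=d(p\|q)+(1-2p)g(q).$$

Suppose equality holds on the left of (3) for every $p$. By the proof of Lemma 1, an optimal plan for $p$ has $|\mu|=1/C(p)$ and $|\nu|=L(p)/B(p)$, with all $\nu$-mass on $v\ne x$. Hence
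$$\Lambda_{p,q}=|\omega|\,d(p\|q)+c(p)g(q).$$
The constraint $\Lambda_{p,q}\ge c(q)g(q)$ then gives
$$c(q)-c(p)\le\bar T\,d(p\|q)/g(p_1)=O((p-q)^2),$$
uniformly in $p$ and $q$. Exchanging $p$ and $q$, and subdividing the interval between them, shows that $c$ is constant.

Conversely, let $c$ be constant. Take $\mu$ uniform with mass $1/C(p)$, and put $\nu$-mass $c/(1-2p)=L(p)/B(p)$ on $(0,1,1)$. The confirmation terms of both $\Lambda_{p,q}$ and $\Gamma_{p,q}$ are at least $cg(q)$. By (7), the data term of $\Gamma_{p,q}$ is at least $1$. The plan is therefore feasible.

Finally, suppose codes had rate $\gamma C(p)$ and Burnashev's exponent for all $p$. They would be $L$-reliable for $L(p)=(1/\gamma-1)B(p)/C(p)$, and Theorem 1(a) would force equality on the left of (3). Then $C(p)/(1-2p)$ would be constant. This is impossible, because $C$ is a strictly convex function of $1-2p$ that vanishes at zero. ∎
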